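# Testing the Zero Partial Correlations of Feedback Models: How Many Regressions, and How Many Regressors?

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

Let $M$ be a nonrecursive linear model: a uniquely solvable system $X_i=\sum_{j\ne i}a_{ij}X_j+\epsilon_i$, $i=1,\dots,n$, in which some coefficients and some error covariances are fixed at zero and the variables may affect one another in cycles. Its diagram $G$ has an arrow $j\to i$ for each free coefficient and an arc $i\leftrightarrow j$ for each free error covariance. We want to test whether the data satisfy $R(G)$, the set of all equalities $\rho_{ij\cdot Z}=0$ that $M$ entails. This set can be exponentially large.

For recursive regression models one test per missing arrow suffices, and Pearl and Meshkat [1999] showed how to reduce the number of regressors in these tests. With feedback, one test per pair is no longer enough. How many tests are needed, and how many regressors?

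We answer by a graphical procedure, which uses the following terms.

- A *block* is a strongly connected component of the arrows. A *loop* is a block $T$ with at least two nodes, and $pa(T)$ is the set of its parents outside $T$.
- A loop is *confounded* if an arc joins it to a node outside it.
- $An(S)$ consists of $S$ and its ancestors. A set $U$ is *ancestral* if $An(U)=U$, and $G_U$ then denotes its moral graph (Section 3).
- A block in $U$ is *terminal* if no arrow leads from it to another block in $U$.

Node $v$ is given weight $1+2^{-v}$. Distinct sets then have distinct weights, and a lighter set never has more nodes.

**Feedback Procedure (FP)**, for diagrams with no confounded loop

1. List the *restrictions* of $G$. These are the triples $(i,j,U)$, unordered in $i$ and $j$, such that $i$ and $j$ are nonadjacent in $G_U$ and either

   1.1 $U=An(\{i,j\})$, or

   1.2 $U=An(T)$ for a loop $T$ with $i,j\in pa(T)$.

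2. Call a restriction *remote* if one of $i,j$ lies in a terminal loop $T$ of $U$ and the other lies outside $T\cup pa(T)$. For each restriction find the lightest set $Z$ that separates $i$ from $j$ in $G_U$. For a remote restriction, search only among sets that avoid the terminal blocks of $U$.

3. Test $\rho_{ij\cdot Z}=0$, once for each restriction.

We prove that, when no loop is confounded, these $O(n^3)$ tests imply all of $R(G)$. No shorter list does so without losing sensitivity to small violations, and some diagrams need $n^3/54$ tests in any case. For the same diagrams we determine exactly how many regressors are needed, and attain that number with $O(n^4)$ tests. The assumption holds for all models with independent errors. It also allows any correlated errors within a loop, or among the variables outside all loops.

The assumption cannot be dropped. With $c$ confounded loops the worst-case number of tests is $2^c$, up to a polynomial factor in $n$, and deciding whether a covariance matrix satisfies $R(G)$ becomes coNP-complete.

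## 2 AN EXAMPLE

Consider two loops driven by two uncorrelated sources $X_1$ and $X_2$, with independent errors:

$$\begin{aligned}X_3&=a_{31}X_1+a_{34}X_4+\epsilon_3, & X_4&=a_{42}X_2+a_{43}X_3+\epsilon_4,\\ X_5&=a_{51}X_1+a_{56}X_6+\epsilon_5, & X_6&=a_{62}X_2+a_{65}X_5+\epsilon_6.\end{aligned}\tag{1}$$

The first loop with its sources is the standard example of feedback discussed in [Spirtes, 1995]. The whole model entails twenty zero partial correlations. FP selects seven:

$$\rho_{12},\quad\rho_{12\cdot34},\quad\rho_{12\cdot56},\quad\rho_{35\cdot12},\quad\rho_{36\cdot12},\quad\rho_{45\cdot12},\quad\rho_{46\cdot12}.\tag{2}$$

The pair $(1,2)$ is tested three times, and by Theorem 1 below it cannot be tested fewer times. The fourth equality on this pair, $\rho_{12\cdot3456}=0$, needs no test. Write $K^W$ for the inverse covariance matrix of the variables in $W$. When the last four members of (2) vanish,

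$$K^{123456}_{12}=K^{1234}_{12}+K^{1256}_{12}-K^{12}_{12},\tag{3}$$

and the first three tests make the right side zero. Section 5 shows that the graphoid axioms cannot make this inference.

## 3 THEORETICAL BACKGROUND

A *district* of an ancestral set $U$ is a connected component of $U$ under the arcs that have both ends in $U$. The *moral graph* $G_U$ is the undirected graph on $U$ in which each district, together with its parents, is made complete.

The equality $\rho_{ij\cdot Z}=0$ holds for all parameter values of $M$ exactly when $Z$ d-separates $i$ from $j$ [Spirtes, 1995; Spirtes et al., 1998; Koster, 1999]. We use the equivalent moral-graph form of this criterion: the test $(i,j\mid Z)$ belongs to $R(G)$ exactly when $Z$ separates $i$ from $j$ in $G_U$, where $U=An(\{i,j\}\cup Z)$.

The *order* of a test is $|Z|$, so the test uses $|Z|+1$ regressors. The order of a set of tests is the largest order of a member. Covariance matrices $\Sigma$ are always positive definite.

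**Definition 1 (complete and sensitive sets)** *A set $B\subseteq R(G)$ is* complete *if every $\Sigma$ that satisfies $B$ satisfies $R(G)$. It is* sensitive *if, on every compact set of covariance matrices, there is a constant $\gamma$ such that*

$$|\rho_s|\le \gamma\sum_{b\in B}|\rho_b|\qquad\text{for all }s\in R(G).$$

A basis in the sense of Pearl and Meshkat is a complete set with no complete proper subset. A sensitive set is complete. In addition, it cannot turn a violation of size $\delta$ into tested partial correlations of size $o(\delta)$.

Complete sets with one test per pair are known for directed acyclic graphs [Pearl and Meshkat, 1999; Shipley, 2000], for classes of models with correlated errors [Kang and Tian, 2009; Sadeghi and Lauritzen, 2014], and for maximal chain mixed graphs, which exclude feedback [Lauritzen and Sadeghi, 2018]. Pearl and Meshkat also discuss nonrecursive regression, in the form of Markov fields. Minimum d-separators can be computed by network flow [Acid and de Campos, 1996], and van der Zander et al. [2019] apply separator algorithms to testing acyclic models.

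For cyclic diagrams, Spirtes [1995] observed that the usual local Markov property fails. Factorizations and ordered local properties for such diagrams are studied in [Spirtes, 1995; Koster, 1996; Forré and Mooij, 2017]. They range over ancestral sets, of which there may be exponentially many. The extra independencies created by loops also underlie the Markov equivalence algorithms of Richardson [1996] and Claassen and Mooij [2023]. We know of no earlier complete set of polynomial size for all directed cyclic graphs.

Let $\ell$ be the number of loops and $\nu(G)$ the number of restrictions, so $\nu(G)\le(\ell+1)\binom n2$. For $i,j$ nonadjacent in $G_U$, let $Z(i,j,U)$ be their lightest separator in $G_U$. Let $\kappa(G)$ be the maximum of $|Z(i,j,U)|$ over all restrictions, or $0$ if there are none.

**Theorem 1 (number of tests)** *Let $G$ have no confounded loop.*

*(i) The tests selected by FP form a sensitive, and hence complete, set.*

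*(ii) Every sensitive set has at least $\nu(G)$ members. Thus FP selects a smallest sensitive set.*

*(iii) If every loop has at most three nodes, every complete set has at least $\nu(G)$ members. For $n$ divisible by $6$, some such diagram without arcs has $\nu(G)\ge n^3/54$.*

**Theorem 2 (number of regressors)** *Let $G$ have no confounded loop. The least order of a complete set is exactly $\kappa(G)$. It is attained by a sensitive set of at most $(\ell^2+1)\binom n2$ tests. If every loop has two nodes, FP itself attains it.*

Each separator we use is a minimum-weight vertex cut, so these sets are constructed in polynomial time.

**Corollary 1** *If $G$ has no confounded loop, one can decide in polynomial time whether a rational $\Sigma$ satisfies $R(G)$, and whether $R(G)\subseteq R(G')$ for any other diagram $G'$ on the same nodes.*

For the second claim, check whether the tests of FP lie in $R(G')$. If they do, every covariance matrix generated by $G'$ satisfies $R(G)$, so $R(G)\subseteq R(G')$.

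The proofs use four properties of moral graphs, each immediate from the definition.

**(G1)** If $U'\subseteq U$ are ancestral, $G_{U'}$ is a subgraph of $G_U$. Deleting terminal blocks from $U$ leaves an ancestral set. If $S\subseteq U$ meets every terminal block, then $An(S)=U$.

**(G2)** Each block $T\subseteq U$ induces a connected subgraph of $G_U$, and every parent of $T$ has a neighbor in $T$.

**(G3)** If $\{t\}$ is a terminal block of $U$, the neighbors of $t$ are pairwise adjacent. Hence $t$ belongs to no $Z(i,j,U)$, because each node of a minimal separator has neighbors in the components of both $i$ and $j$.

**(G4)** If $T$ is an unconfounded terminal loop of $U$, its neighbors outside $T$ are exactly $pa(T)$. None of them lies in a terminal block.

By (G4), $pa(T)$ is an admissible separator for a remote restriction, so step 2 is well defined. By (G1), every separation in a graph $G_U$ gives a test in $R(G)$.

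We also use two standard identities. Pad $K^W=(\Sigma_{WW})^{-1}$ with zeros to size $n\times n$, and let $\Sigma_{AC\cdot Z}$ be the matrix of partial covariances $\sigma_{kl\cdot Z}$ for $k\in A$, $l\in C$. If $A,Z,C$ partition $W$, and $S\subseteq W$, then

$$K^W_{AC}=-(\Sigma_{AA\cdot Z})^{-1}\,\Sigma_{AC\cdot Z}\,K^W_{CC},\tag{4}$$

$$K^{W\setminus S}=K^W-K^W_{\bullet S}\,(K^W_{SS})^{-1}K^W_{S\bullet}.\tag{5}$$

Given a set $B$ of tests, write $F\equiv0$ if every entry of the matrix function $F(\Sigma)$ has the form $\sum_{b\in B}h_b\rho_b$, with each $h_b$ continuous on the positive definite matrices. Write $F\equiv F'$ if $F-F'\equiv0$. This relation is preserved by addition and by multiplication with continuous matrices. In particular, (4) gives

$$\Sigma_{AC\cdot Z}\equiv0\iff K^{A\cup Z\cup C}_{AC}\equiv0.\tag{6}$$

## 4 PROOFS OF THEOREMS 1 AND 2

Fix $B\subseteq R(G)$. A pair $k,l$ in an ancestral set $U$ is *faulty* if it is nonadjacent in $G_U$ and $K^U_{kl}\not\equiv0$. Call $U$ *settled* if it has no faulty pair. Applying (6), with $A$ the component of $k$ in $G_U-Z$ and $C=U\setminus(A\cup Z)$, gives

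$$U\text{ settled, and }Z\text{ separates }k,l\text{ in }G_U\ \Longrightarrow\ \sigma_{kl\cdot Z}\equiv0.\tag{7}$$

Continuous functions are bounded on compact sets, so $B$ is sensitive if every ancestral set is settled. Call $U$ *critical* if it is unsettled while all its proper ancestral subsets are settled. To prove sensitivity it suffices to exclude critical sets. Lemmas 1–5 hold for every diagram.

**Lemma 1** *Let $A,Z,C$ partition $W$, and let $A'\subseteq A$, $C'\subseteq C$. Suppose that $\Sigma_{A'C'\cdot Z}\equiv0$, and that $K^W_{kl}\equiv0$ for every $(k,l)\in A\times C$ outside $A'\times C'$. Then $K^W_{AC}\equiv0$.*

**Proof:** Delete $S=A\setminus A'$ using (5). Since $K^W_{SC}\equiv0$, the $A'\times C$ block is unchanged modulo $\equiv$. Deleting $C\setminus C'$ next likewise leaves the $A'\times C'$ block unchanged. Hence $K^W_{A'C'}\equiv K^{A'\cup Z\cup C'}_{A'C'}\equiv0$, by (6). ∎

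The next lemma is an instance of the standard uncrossing argument for minimum cuts.

**Lemma 2** *Let $A,Z,C$ partition $U$, with no edge of $G_U$ between $A$ and $C$. Let $k,k'\in A$ and $l,l'\in C$. If $Z(k,l',U)=Z(k',l,U)=Z$, then $Z(k,l,U)=Z$.*

**Proof:** Put $Y=Z(k,l,U)$. Let $A^*$ be the component of $k$ in $G_U-Y$, and let $C^*=U\setminus(A^*\cup Y)$. Define

$$Z_1=(Z\cap A^*)\cup(Z\cap Y)\cup(A\cap Y),\qquad Z_2=(Z\cap C^*)\cup(Z\cap Y)\cup(C\cap Y).$$

The set $Z_1$ contains all outside neighbors of $A\cap A^*$, so it separates $k$ from $l'$. Similarly, $Z_2$ separates $l$ from $k'$. Writing $w$ for weight,

$$w(Z)+w(Y)=w(Z_1)+w(Z_2)\ge2w(Z).$$

Thus $Z$ is no heavier than $Y$. It also separates $k$ from $l$, so $Z=Y$. ∎

**Lemma 3** *Let $U$ be critical, and let $Z$ be the lightest of the sets $Z(i,j,U)$ over faulty pairs $i,j$. There is a nonadjacent pair $k,l$ such that:*

*(a) $Z(k,l,U)=Z$ and $\sigma_{kl\cdot Z}\not\equiv0$, so $(k,l\mid Z)\notin B$;*

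*(b) each of $k$ and $l$ belongs to a faulty pair;*

*(c) every terminal block of $U$ that contains neither $k$ nor $l$ is a loop.*

**Proof:** Let $i,j$ be a faulty pair with $Z(i,j,U)=Z$. Let $A$ be the component of $i$ in $G_U-Z$, and let $C=U\setminus(A\cup Z)$. Every faulty pair in $A\times C$ is separated by $Z$. By the choice of $Z$, its lightest separator is therefore $Z$.

Let $A'\subseteq A$ and $C'\subseteq C$ be the sets of endpoints of these pairs. By Lemma 2, $Z(k,l,U)=Z$ throughout $A'\times C'$. If $\Sigma_{A'C'\cdot Z}\equiv0$, Lemma 1 would give $K^U_{ij}\equiv0$. So some $(k,l)\in A'\times C'$ satisfies (a) and (b).

If $\{t\}$ were a terminal block with $t\ne k,l$, then $t\notin Z$ by (G3). Applying (7) to the settled set $U\setminus\{t\}$ would contradict (a). ∎

**Lemma 4** *Let $U$ be critical, with an unconfounded terminal loop $T$.*

*(a) $U$ has at most two terminal blocks.*

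*(b) If $T'$ is a second terminal block, then $K^U_{TT'}\not\equiv0$.*

*(c) If $K^U_{Tk}\equiv0$ for all $k\in U\setminus(T\cup pa(T))$, then every faulty pair lies in $T\cup pa(T)$.*

**Proof:** Let $C$ be the union of the other terminal blocks, and let $W=U\setminus(T\cup C)$. Suppose that $C\ne\emptyset$ and $K^U_{TC}\equiv0$. Put $S=T\cup C$. The identity $P^{-1}-Q^{-1}=P^{-1}(Q-P)Q^{-1}$ gives

$$(K^U_{SS})^{-1}\equiv\operatorname{diag}\big((K^U_{TT})^{-1},(K^U_{CC})^{-1}\big).$$

So the term subtracted in (5) for $S$ is, modulo $\equiv$, the sum of the terms for $T$ and for $C$. This gives the familiar decomposition formula (compare [Lauritzen, 1996, Chapter 5])

$$K^U\equiv K^{U\setminus T}+K^{U\setminus C}-K^W.$$

The three sets on the right are settled. By (G1), $U$ is then settled, a contradiction. Hence $K^U_{TC}\not\equiv0$ whenever $C\neq\emptyset$, which proves (b) once (a) is known.

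Suppose that $C$ contains two or more blocks. For each such block $T'$, the set $W\cup T\cup T'$ is a proper ancestral subset of $U$. By (G4), $W$ separates $T$ from $T'$ in its moral graph. Then (7) gives $\Sigma_{TC\cdot W}\equiv0$, and (6) gives $K^U_{TC}\equiv0$. This contradiction proves (a).

For (c), let $k\in U\setminus(T\cup pa(T))$. By hypothesis, $k$ forms no faulty pair with a node of $T$. For $l\notin T$, (5) gives $K^U_{kl}\equiv K^{U\setminus T}_{kl}$, and $U\setminus T$ is settled. ∎

**Proof of Theorem 1(i):** Let $B$ be the set selected by FP, and suppose that $U$ is critical. By Lemma 4(a) there are three cases.

*Case 1: $U$ has no terminal loop.* The pair $k,l$ of Lemma 3 meets every terminal block, so $U=An(\{k,l\})$. Thus $(k,l,U)$ is a restriction, and it is not remote. FP selects $(k,l\mid Z(k,l,U))$, contrary to Lemma 3(a).

*Case 2: the terminal blocks are a loop $T$ and one other block $T'$.* Every $(k,l)\in T\times T'$ gives a remote restriction $(k,l,U)$. By (G2), FP chooses the same set $Z$ for all of them, namely the lightest set outside $T\cup T'$ that separates the two blocks.

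Let $A$ be the component of $G_U-Z$ containing $T$, and let $C=U\setminus(A\cup Z)\supseteq T'$. For $(k,l)\in T\times T'$, the tests give $\sigma_{kl\cdot Z}\equiv0$. For any other $(k,l)\in A\times C$, the set $\{k,l\}\cup Z$ lies in $U\setminus T$ or in $U\setminus T'$, and (7) gives the same conclusion. Hence $K^U_{AC}\equiv0$ by (6), contrary to Lemma 4(b).

*Case 3: a loop $T$ is the only terminal block.* Here $U=An(T)$. We first show that the set

$$F=\{k\in U\setminus(T\cup pa(T)):K^U_{Tk}\not\equiv0\}$$

is empty. For $k\in F$, the restrictions $(t,k,U)$ with $t\in T$ are remote. They share one selected set $Z_k$, the lightest set outside $T$ that separates $k$ from $T$.

Suppose that $F\ne\emptyset$, and let $Z$ be the lightest $Z_k$ with $k\in F$. Let $A$ be the component of $G_U-Z$ containing $T$. Put $C=U\setminus(A\cup Z)$ and $C'=C\cap F$, which is nonempty. Each $l\in C'$ is separated from $T$ by $Z$, so $Z_l=Z$. The tests therefore give $\Sigma_{TC'\cdot Z}\equiv0$. Applying (7) to $U\setminus T$ gives the same for $A\setminus T$, so $\Sigma_{AC'\cdot Z}\equiv0$.

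By (6), $K^{A\cup Z\cup C'}_{TC'}\equiv0$. A second use of (6) gives

$$\Sigma_{TC'\cdot Y}\equiv0,\qquad Y=Z\cup(A\setminus T).$$

The set $C$ contains no parent of $T$, so $K^U_{Tl}\equiv0$ for $l\in C\setminus C'$. Lemma 1, applied to the partition $T,Y,C$, now gives $K^U_{TC}\equiv0$. This contradicts $C'\ne\emptyset$.

So $F$ is empty. By Lemmas 4(c) and 3(b), the pair $k,l$ of Lemma 3 lies in $T\cup pa(T)$. Then $(k,l,U)$ is a restriction, of type 1.1 if the pair meets $T$ and of type 1.2 otherwise. It is not remote, which again contradicts Lemma 3(a). ∎

The lower bounds come from one family of covariance matrices, in which the restrictions on a given pair can be violated independently.

**Lemma 5** *Let $(i,j,U_0),\dots,(i,j,U_m)$ be all the restrictions on a pair $i,j$. For $\lambda\in\mathbb R^{m+1}$ put $\lambda(U)=\sum_{r:\,U_r\subseteq U}\lambda_r$. There are covariance matrices $\Sigma(\varepsilon)$, tending to $I$ as $\varepsilon\downarrow0$, such that for every ancestral $U$*

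$$K^U_{ij}=\varepsilon^n\lambda(U),$$

*and every other pair with a nonzero off-diagonal entry in $K^U$ is an edge of $G_U$.*

**Proof:** By (G1), one of the restrictions has type 1.1. Take $U_0=An(\{i,j\})$ and $U_r=An(T_r)$ for $r\ge1$. Give $(X_i,X_j)$ a centered normal law whose inverse covariance matrix has unit diagonal and off-diagonal entry $\varepsilon^n\lambda_0$.

For each $r\ge1$, (G2) provides a path $i,t_1,\dots,t_s,j$ in $G_{U_r}$ whose interior lies in $T_r$. Let $N$ be the $s\times s$ tridiagonal matrix with unit diagonal and adjacent entries $\varepsilon$. Let $E$ be the $s\times2$ matrix whose only possibly nonzero entries are $E_{t_1i}=\varepsilon$ and $E_{t_sj}=\eta$. Given $(X_i,X_j)$, let $(X_{t_1},\dots,X_{t_s})$ be normal with covariance $N^{-1}$ and mean $-N^{-1}E(X_i,X_j)^\top$, independently for different $r$. Let all remaining variables be independent standard normal.

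If $T_r\subseteq U$, this conditional density contributes the blocks $N$, $E$ and $E^\top N^{-1}E$ to $K^U$. Otherwise $T_r$ is disjoint from $U$ and the density integrates out. The off-diagonal contributions lie on the edges of the path, apart from

$$(E^\top N^{-1}E)_{ij}=\varepsilon\eta(-\varepsilon)^{s-1}/\det N.$$

Choose $\eta$ to make this $\varepsilon^n\lambda_r$. Then $\eta=O(\varepsilon^{n-s})\to0$, so $\Sigma(\varepsilon)\to I$. Finally, if $U$ omits $i$ or $j$, it meets no $T_r$, and $K^U$ is diagonal. ∎

For these matrices, (4) has the following consequence. Let $(k,l\mid Z)\in R(G)$, and put $U=An(\{k,l\}\cup Z)$.

**(∗)** If $\rho_{kl\cdot Z}\neq0$, then the nonzero entries of $K^U$ contain a path from $k$ to $l$ that avoids $Z$. This path must use the pair $ij$. Hence $\lambda(U)\ne0$, and $i,j$ lie in different components of $G_U-Z$.

**Proof of Theorem 1(ii) and (iii):** We show that a pair $i,j$ with $m+1$ restrictions needs $m+1$ tests of its own. Suppose that $B$ has at most $m$ tests $(i,j\mid Z)$. Choose $\lambda\ne0$ with $\lambda(An(\{i,j\}\cup Z))=0$ for each of them. By (∗), these tests hold at $\Sigma(\varepsilon)$.

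The sets $U_r$ are distinct. Take one that is minimal under inclusion among those with $\lambda_r\neq0$. Then $\lambda(U_r)=\lambda_r$, so the test $(i,j\mid U_r\setminus\{i,j\})\in R(G)$ has partial correlation $-\varepsilon^n\lambda_r(1+o(1))$.

Now let $(k,l\mid Z)\in B$ be a test on a different pair, and let $U=An(\{k,l\}\cup Z)$. If $U$ omits $i$ or $j$, the test holds. Otherwise write $\rho_{kl\cdot Z}=g(K^U)$. The function $g$ is smooth near $I$, and $g(I+H)=-H_{kl}+O(\|H\|^2)$. Its derivative in the $ij$ entry therefore vanishes at $I$. Moreover, $g(K^U)$ becomes zero when that entry is replaced by zero. The mean value theorem gives $\rho_{kl\cdot Z}=o(\varepsilon^n)$. Thus $B$ is not sensitive, which proves (ii).

For (iii), note that each outside parent of a loop $T$ is adjacent in $G_{An(T)}$ to two nodes of $T$: a child, and a parent of that child within $T$. If $|T_r|\le3$, then $i$ and $j$ have a common neighbor in $T_r$. Use paths with this single interior node in Lemma 5. A set $Z$ that separates $i$ from $j$ in $G_U$ must contain all these interior nodes that lie in $U$. The path in (∗) then consists of the pair $ij$ alone. So all tests on other pairs hold exactly, and $B$ is not complete.

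For the example, let $n=6q$. Take two groups of $2q$ sources and $q$ loops $a_r\rightleftarrows b_r$. Let every source of the first group point to every $a_r$, and every source of the second group to every $b_r$. A loop and one source from each group give a restriction of type 1.2. There are $4q^3=n^3/54$ of these. ∎

**Proof of Theorem 2:** Take a restriction $(i,j,U_r)$ that attains $\kappa(G)$, and apply Lemma 5 with $\lambda$ the $r$th unit vector. The resulting matrix violates $R(G)$, so every complete set contains a test $(k,l\mid Z)$ that it violates. By (∗), $Z$ separates $i$ from $j$ in a moral graph that contains $G_{U_r}$. Hence $|Z|\ge\kappa(G)$.

For the upper bound, let $B$ consist of the tests $(i,j\mid Z(i,j,U))$ of order at most $\kappa(G)$, where $U=An(\{i,j\}\cup L)$, the set $L$ is a union of at most two loops, and $i,j$ are nonadjacent in $G_U$. There are at most $(\ell^2+1)\binom n2$ such tests.

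Suppose that $U$ is critical, and consider the same three cases. Case 1 is excluded as before, because the test it uses belongs to a restriction and so has order at most $\kappa(G)$.

In Cases 2 and 3, Lemma 3(c) gives $U=An(\{k,l\}\cup L)$ with $L$ a union of at most two loops. Since $(k,l\mid Z)\notin B$, we must have $|Z|>\kappa(G)$. By the choice of $Z$ in Lemma 3, every faulty pair needs more than $\kappa(G)$ nodes to separate it in $G_U$. So no restriction $(i,j,U)$ has a faulty pair. In Case 2 this contradicts Lemma 4(b). In Case 3 it gives the hypothesis of Lemma 4(c), so a faulty pair lies in $T\cup pa(T)$. That pair forms a restriction with $U$, a contradiction.

Finally, suppose that every loop has two nodes, and let $(i,j,U)$ be remote. A node $s\ne i,j$ in a terminal block of $U$ is the loop partner of one of them, say $i$. Every neighbor of $s$ other than $i$ is also a neighbor of $i$, so $s$ lies in no minimal separator of $i$ and $j$. FP therefore selects $Z(i,j,U)$ for every restriction, and its order is $\kappa(G)$. ∎

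## 5 REMARKS ON EXTENDING THEOREMS 1 AND 2

The same lemmas measure the cost of confounded loops.

**Theorem 3**

*(i) Every diagram with $\ell$ loops, of which $c$ are confounded, has a sensitive set of at most $(2^c+\ell^2)\binom n2$ tests.*

*(ii) For each $c\ge2$ there is a diagram with $2c+2$ nodes and $c$ confounded loops for which every complete set has at least $2^{c-1}$ tests.*

*(iii) For unrestricted diagrams, computing the least order of a complete set is NP-hard, and deciding whether a rational $\Sigma$ satisfies $R(G)$ is coNP-complete.*

**Proof:** (i) Select $(i,j\mid Z(i,j,U))$ whenever $i,j$ are nonadjacent in $G_U$ and $U=An(\{i,j\}\cup L)$, where $L$ is either a union of confounded loops or a union of at most two loops. By Lemma 4(a), a critical set has at most two terminal blocks, or else all its terminal loops are confounded. In both cases the test in Lemma 3 has been selected, a contradiction.

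For (ii) and (iii), let $\Gamma$ be a graph on $\{1,\dots,c\}$. Form a diagram with arrows

$$i\to a_r\rightleftarrows b_r\leftarrow j\qquad(r=1,\dots,c).$$

Add arcs $a_r\leftrightarrow a_s$ and $b_r\leftrightarrow b_s$ for all $r\ne s$, and an arc $a_r\leftrightarrow b_s$ for each edge $rs$ of $\Gamma$. Put $T_S=\{a_r,b_r:r\in S\}$.

If $S$ is independent in $\Gamma$, the moral graph of $\{i,j\}\cup T_S$ lacks only the edge $ij$. Otherwise $T_S$ is one district and the moral graph is complete. Hence

$$R(G)=\{(i,j\mid T_S):S\text{ is independent in }\Gamma\}.\tag{8}$$

We use two elementary facts about the graph of nonzero covariances on $\{i,j\}\cup Z$. If $i$ and $j$ lie in different components, then $\rho_{ij\cdot Z}=0$. If their component is a path with ends $i$ and $j$, then $\rho_{ij\cdot Z}\neq0$, because the relevant cofactor is a nonzero multiple of the product along the path. Below, variances equal $1$ and unspecified covariances equal $0$.

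(ii) Let $\Gamma$ have no edges, and fix $S_0$ with $|S_0|\ge c/2$. Place covariance $1/100$ on each edge of a path from $i$ to $j$ through the nodes $a_r$, $r\in S_0$. Assign to each $r\notin S_0$ its own edge of this path, and give $a_r$ covariance $1/10$ with both ends of that edge. The matrix is strictly diagonally dominant, hence positive definite.

Conditioning on any of the assigned nodes $a_r$ cancels the covariances on their edges and creates no new ones. So the path survives in the test $(i,j\mid T_S)$ exactly when $S$ contains all of $S_0$ and nothing else. This matrix thus violates only one member of (8), which must belong to every complete set. There are at least $2^{c-1}$ choices of $S_0$.

(iii) For any $\Gamma$, let $S_0$ be a maximum independent set, and use the same path without the assigned nodes. Again only $(i,j\mid T_{S_0})$ fails in (8). The least order of a complete set is therefore twice the independence number of $\Gamma$, which is NP-hard to compute.

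Finally, given a 3-CNF formula, take one loop for each occurrence of a literal, and let $\Gamma$ join complementary occurrences. Arrange the nodes $a_r$ in layers, one for each clause, between the layers $\{i\}$ and $\{j\}$. Put covariance $1/10$ between all nodes of consecutive layers. This matrix is also strictly diagonally dominant.

If a test in (8) fails, its independent set meets every clause, so the formula is satisfiable. Conversely, choosing one true literal from each clause gives a path and a failing test. A failing test is a certificate checkable in polynomial time, so the problem is coNP-complete. ∎

Even with independent errors, Theorem 1 is beyond the axiomatic method used for recursive models. Extend model (1) to $\ell$ two-node loops on the same two sources. FP selects $2\ell^2-\ell+1$ tests, while $R(G)$ contains $(1,2\mid L)$ for each of the $2^\ell$ unions $L$ of loops.

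**Proposition 1** *In this diagram, no statement $(1,2\mid L)$ can be derived from the other separation statements by decomposition, weak union, contraction, intersection and composition, with symmetric statements identified. A list from which these axioms derive $R(G)$ therefore has at least $2^\ell$ members.*

**Proof:** The axioms preserve d-separation. Neither source can be separated from a loop node. So the only nontrivial separation statements with a source on one of their two sides are the statements $(1,2\mid L)$. A nontrivial use of contraction, intersection or composition concludes a statement with at least two nodes on one side. A nontrivial use of decomposition or weak union needs such a statement as its premise, with sides containing those of the conclusion. None of these can yield $(1,2\mid L)$. ∎

Valid inferences beyond the graphoid axioms are well known [Studený, 1992; Spohn, 1994]. Here one of them, Eq. (3), makes the difference between polynomially and exponentially many tests. It also has a counterpart for non-Gaussian variables, which gives a Markov property with $O(n^3)$ statements.

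**Proposition 2** *Let $G$ have no arcs, and order its blocks consistently with the arrows. A distribution with a strictly positive density with respect to a product measure satisfies every d-separation of $G$ if and only if, for each block $T$:*

*(a) $T$ is independent of the other earlier variables given its outside parents $pa(T)$; and*

*(b) any $i,j\in T\cup pa(T)$ that are nonadjacent in $G_{An(T)}$ are independent given $An(T)\setminus\{i,j\}$.*

**Proof:** The listed statements are d-separations, so they are necessary. Conversely, (a) implies that the density of each ancestral set $U$ satisfies $\log f_U=\sum_{T\subseteq U}\phi_T$, where $\phi_T=\log f(x_T\mid x_{pa(T)})$. Let $\Delta_{ij}$ denote the mixed difference in $x_i$ and $x_j$. By positivity, $i$ and $j$ are independent given the rest of $U$ exactly when $\Delta_{ij}\log f_U=0$ almost everywhere.

We claim that $\Delta_{ij}\phi_T=0$ whenever $ij$ is not an edge of $G_{An(T)}$. This is clear unless both nodes lie in $T\cup pa(T)$. In that case (b) gives $\sum_{T'\subseteq An(T)}\Delta_{ij}\phi_{T'}=0$. The terms with $T'\ne T$ vanish by (G1) and induction along the order, which proves the claim.

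Summing over $T\subseteq U$ shows that $f_U$ has the pairwise Markov property for $G_U$. For positive densities this implies the global property [Lauritzen, 1996, Chapter 3]. ∎

Our results concern $R(G)$ only. A structural equation model can also impose constraints that are not zero partial correlations, and we give no useful bound on the constant $\gamma$ of Definition 1. Two questions remain for diagrams without confounded loops. The first is the least size of a complete set that need not be sensitive, when loops have more than three nodes. The second is whether order $\kappa(G)$ can always be reached with $O(n^3)$ tests.

## References

[Acid and de Campos, 1996] S. Acid and L.M. de Campos. An algorithm for finding minimum d-separating sets in belief networks. In *Proceedings of the 12th Conference on Uncertainty in Artificial Intelligence*, 1996.

[Claassen and Mooij, 2023] T. Claassen and J.M. Mooij. Establishing Markov equivalence in cyclic directed graphs. In *Proceedings of the 39th Conference on Uncertainty in Artificial Intelligence*, 2023. arXiv:2309.03092.

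[Forré and Mooij, 2017] P. Forré and J.M. Mooij. Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775, 2017.

[Kang and Tian, 2009] C. Kang and J. Tian. Markov properties for linear causal models with correlated errors. *Journal of Machine Learning Research*, 10:41–70, 2009.

[Koster, 1996] J.T.A. Koster. Markov properties of nonrecursive causal models. *Annals of Statistics*, 24:2148–2177, 1996.

[Koster, 1999] J.T.A. Koster. On the validity of the Markov interpretation of path diagrams of Gaussian structural equations systems with correlated errors. *Scandinavian Journal of Statistics*, 26:413–431, 1999.

[Lauritzen, 1996] S.L. Lauritzen. *Graphical Models.* Clarendon Press, Oxford, 1996.

[Lauritzen and Sadeghi, 2018] S. Lauritzen and K. Sadeghi. Unifying Markov properties for graphical models. *Annals of Statistics*, 46:2251–2278, 2018.

[Pearl and Meshkat, 1999] J. Pearl and P. Meshkat. Testing regression models with fewer regressors. In *Artificial Intelligence and Statistics 99*. Morgan Kaufmann, 1999.

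[Richardson, 1996] T. Richardson. A polynomial-time algorithm for deciding Markov equivalence of directed cyclic graphical models. In *Proceedings of the 12th Conference on Uncertainty in Artificial Intelligence*, 1996. arXiv:1302.3600.

[Sadeghi and Lauritzen, 2014] K. Sadeghi and S. Lauritzen. Markov properties for mixed graphs. *Bernoulli*, 20:676–696, 2014.

[Shipley, 2000] B. Shipley. A new inferential test for path models based on directed acyclic graphs. *Structural Equation Modeling*, 7:206–218, 2000.

[Spirtes, 1995] P. Spirtes. Directed cyclic graphical representations of feedback models. In *Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence*, 1995. arXiv:1302.4982.

[Spirtes et al., 1998] P. Spirtes, T. Richardson, C. Meek, R. Scheines, and C. Glymour. Using path diagrams as a structural equation modeling tool. *Sociological Methods and Research*, 27:182–225, 1998.

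[Spohn, 1994] W. Spohn. On the properties of conditional independence. In P. Humphreys (Ed.), *Patrick Suppes: Scientific Philosopher*, Volume 1. Kluwer, 1994.

[Studený, 1992] M. Studený. Conditional independence relations have no finite complete characterization. In *Transactions of the 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes*, Volume B. Kluwer, 1992.

[van der Zander et al., 2019] B. van der Zander, M. Liśkiewicz, and J. Textor. Separators and adjustment sets in causal graphs: Complete criteria and an algorithmic framework. *Artificial Intelligence*, 270:1–40, 2019.
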